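# The Simulation Cost of Robustness Evaluation against Worst-Case Bounded Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of an incentive mechanism is the highest level of bounded rationality under which it keeps its incentives and its performance. Simulation methods compute it when the agents' deviation is prescribed. We ask how many runs are needed when the mechanism is a black box and the deviation is the worst possible. The answer is governed by the Shannon capacity $C$ of the channel from an agent's deviation to its action. For $n$ independent agents, under every model with finitely many actions, the cost is $\exp(nC+O(\sqrt n))$.

Our main result concerns agents who become irrational with probability $\gamma$ and then collude. They have doubly exponentially many strategies, and trying their joint actions takes $\exp(\Theta(\gamma n))$ runs. If rational play uses every action, we prove that the optimal exponent is still $(1+o(1))nC$ as $\gamma\to0$, where $C=\Theta(\gamma^2)$. The proof rests on a structure theorem for colluding strategies. We also prove that the $o(1)$ term cannot be removed. As a consequence, polynomially many runs suffice exactly when the expected number of irrational agents is $O(\sqrt{n\log n})$.

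## Introduction

A designer who deploys a mechanism needs to know how much irrational behavior it can tolerate. Hu, Zhang, and Li (2019) formulated this question for arbitrary mechanisms. A simulator returns noisy samples of a *margin*, such as the advantage of truthful reporting or the excess of revenue over a target. The robustness is the level of bounded rationality at which the expected margin first becomes negative.

Their work leaves three questions open. First, their solver locates this level only if the margin has a single root. Second, it needs one prescribed behavior at each level, and they pose the search for the worst action as an open problem. Third, without lower bounds, we do not know what a general evaluation method must cost. The last two questions are hardest when the deviating agents coordinate, as attackers of a reputation system do. Their strategy is then an arbitrary function of who belongs to the coalition.

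In this paper, we answer these questions in terms of the number of simulation runs. One solver estimates the margin under all deviations and all lower levels at once. It therefore finds a nearly worst deviation and brackets the robustness, with no assumption on the roots. For independent agents, its exponent equals the channel capacity, and no adaptive solver has a smaller one (Theorem 1). For colluding agents, the exponent is the same to first order as $\gamma\to0$ (Theorem 2), although it is strictly larger at each small fixed $\gamma$ (Theorem 3).

Most of the work goes into Theorem 2. We show that the play of any coalition is nearly a mixture of distributions from one short list, each close to independent play on the scale of $nC$.

## Related Work

Jurca and Faltings (2007) and Shnayder, Frongillo, and Parkes (2016) quantify the robustness of peer prediction under particular behavioral models. Balcan, Sandholm, and Vitercik (2019) estimate approximate incentive compatibility (IC) from samples of a fixed type distribution. Milionis and Pires (2026) test whether a black-box single-parameter mechanism is close to an IC one. In our problem, the distribution of play is itself chosen adversarially.

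Chatterjee and Diaconis (2018) show that importance sampling for one target needs about $e^{\mathrm{KL}}$ samples, and Han and Verdú (1993) connect capacity with the approximation of channel outputs. Theorem 1 is a short combination of truncated importance sampling with Shannon's (1957) threshold decoding. Its union bound is useless under collusion, because there are too many strategies.

A coalition can be viewed as an encoder that knows the channel state (Gel'fand and Pinsker 1980). Steinberg and Merhav (2001) use codewords that describe the state to improve identification over such channels. The construction in Theorem 3 has a related idea.

Blanc et al. (2022) and Blanc and Valiant (2024) reduce adaptive statistical adversaries to oblivious ones by subsampling the input. A given mechanism sees every agent, so that reduction is unavailable here. Decompositions into nearly independent measures appear in Austin (2020) and Eldan (2020), and Renner's (2007) de Finetti theorem has exponentially small error. We need control in $\chi^2$-divergence on the scale $\gamma^2n$, far below the entropy of the coalition, together with a count of the components. To our knowledge, neither this structure theorem nor the resulting simulation bounds were known.

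## Robustness Evaluation Framework

### Agent-Mechanism Simulator

There are $n$ agents and a finite action set $\mathcal A$ with $|\mathcal A|\ge2$. In one run, the solver submits a profile $x\in\mathcal A^n$ and receives a fresh sample $Q\in[-1,1]$ with unknown mean $f(x)$. We write $Pf$ for the expectation of $f$ under $P$. Logarithms are natural.

For an IC margin, we fix one additional agent, its type and an alternative action. Then $f(x)$ is its gain from the desired action when the others play $x$. For a performance margin, $f(x)$ is the performance minus the acceptable minimum. Several margins can be evaluated separately. Every $f$ arises from a mechanism: pay the additional agent $f(x)$ for the desired action and zero otherwise.

A bounded rationality model is an increasing family of sets $\mathcal P_\gamma$, containing the distributions of play that are possible at levels up to $\gamma$. We consider two kinds.

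**Independent agents.** Each agent may have any action distribution in a closed set $\mathcal W_\gamma$, so that
$$\mathcal P_\gamma=\{w_1\otimes\cdots\otimes w_n: w_i\in\mathcal W_\gamma\}.$$
Margins that depend on finitely many private types are covered by including the type in the action. The basic example is *trembling*. Rational play has distribution $\pi$, and
$$\mathcal W_\gamma=\{(1-\gamma)\pi+\gamma w': w'\text{ a distribution on }\mathcal A\}.\tag{1}$$

**Colluding agents.** Each agent independently joins a coalition $S$ with probability $\gamma$. The coalition learns $S$ and chooses its members' actions by any randomized rule. The other agents independently draw actions from $\pi$, unseen by the coalition. We assume that $\pi_{\min}=\min_a\pi(a)>0$, as in a direct mechanism where every report is truthful for some type. This model contains trembling. It is increasing in $\gamma$ because members can imitate rational agents.

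The *capacity* at level $\gamma$ is
$$C=\min_q\max_{w\in\mathcal W_\gamma}\mathrm{KL}(w\|q),$$
where the colluding model uses the set (1). We write $q$ for the minimizer and $q^n$ for its $n$-fold product. By the redundancy-capacity theorem (Gallager 1968; Kemperman 1974), $C$ is the Shannon capacity of the channel whose output distributions are $\mathcal W_\gamma$. Moreover, $q$ is the mean of a finitely supported distribution $\Lambda$ on $\mathcal W_\gamma$, and $\mathrm{KL}(w\|q)=C$ on the support of $\Lambda$.

For (1), we have
$$\gamma^2/2\le C\le\gamma^2/\pi_{\min}.\tag{2}$$
The lower bound is Pinsker's inequality, since two members of (1) are at total variation distance $\gamma$. The upper bound follows from $\mathrm{KL}(w\|\pi)\le\chi^2(w\|\pi)$.

### Robustness Formulation

The worst-case margin and the robustness are
$$V_f(\gamma)=\min_{P\in\mathcal P_\gamma}Pf,\qquad R=\sup\{\gamma:V_f(\gamma)\ge0\},$$
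with $\sup\emptyset=0$. We prove lower bounds for a weak task and upper bounds for a strong one. Throughout, $0<\epsilon<1/2$ and $0<\delta\le1/4$.

- $N^-$ is the least number of runs with which an adaptive solver can distinguish $V_f(\gamma)\ge1/2$ from $V_f(\gamma)\le-1/2$, with error probability at most $1/4$.
- $N^+$ is the least number of runs with which a solver can, with probability at least $1-\delta$, return a *surrogate* $\hat f:\mathcal A^n\to[-1,1]$ satisfying $|P\hat f-Pf|\le\epsilon$ for all $P\in\mathcal P_\gamma$.

Clearly $N^-\le N^+$. A surrogate solves the evaluation problem without further runs. A worst deviation for $\hat f$ is within $2\epsilon$ of the worst for $f$. Also, $\min\{R,\gamma\}$ lies between
$$\gamma_L=\sup\{\gamma'\le\gamma:V_{\hat f}(\gamma')\ge\epsilon\}\quad\text{and}\quad\gamma_U=\sup\{\gamma'\le\gamma:V_{\hat f}(\gamma')\ge-\epsilon\}.$$

### Covering Solver

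For $0<\alpha\le1\le B$, an *$(\alpha,B)$-cover* of $\mathcal P_\gamma$ consists of a finite set $\mathcal N$ of distributions and a distribution $\nu$ such that:

1. every $P\in\mathcal P_\gamma$ is within $\ell_1$-distance $\alpha$ of the convex hull of $\mathcal N$;
2. every $P\in\mathcal N$ satisfies $P\{x:P(x)>B\nu(x)\}\le\alpha$.

A cover depends on the model but not on the mechanism.

> **Algorithm 1: Covering Solver**
>
> **Input:** an $(\alpha,B)$-cover $(\mathcal N,\nu)$ and $\delta$.
>
> 1. Draw $N=\lceil4B\alpha^{-2}\ln(2|\mathcal N|/\delta)\rceil$ independent profiles $x_t$ from $\nu$, and simulate each to obtain $Q_t$.
> 2. For each $P\in\mathcal N$, compute $\hat Q_P=\frac1N\sum_tQ_t\frac{P(x_t)}{\nu(x_t)}\mathbf 1[P(x_t)\le B\nu(x_t)]$.
> 3. Return any $\hat f:\mathcal A^n\to[-1,1]$ with $|P\hat f-\hat Q_P|\le2\alpha$ for all $P\in\mathcal N$. If there is none, return zero.

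**Proposition 1.** *With probability at least $1-\delta$, Algorithm 1 returns a surrogate with error at most $6\alpha$.*

*Proof.* Each summand in line 2 has absolute value and second moment at most $B$. Its mean is within $\alpha$ of $Pf$. Bernstein's inequality gives
$$\Pr\bigl(|\hat Q_P-Pf|>2\alpha\bigr)\le2e^{-N\alpha^2/(4B)}\le\delta/|\mathcal N|.$$
Thus, with probability at least $1-\delta$, the function $f$ is feasible in line 3. In that case $|P(f-\hat f)|\le4\alpha$ on $\mathcal N$, and hence on its convex hull. Passing to $\mathcal P_\gamma$ adds at most $\alpha\|f-\hat f\|_\infty\le2\alpha$. $\square$

## Theoretical Analysis

### Independent Agents

Let $\sigma^2=\max_{w\in\mathcal W_\gamma}\operatorname{Var}_w\ln(w/q)$. This is finite because $q$ is positive on every action used in $\mathcal W_\gamma$.

**Theorem 1.** *For every model with independent agents,*
$$\tfrac12e^{nC-2\sigma\sqrt n}\le N^-\le N^+\le O\!\left(\frac{n|\mathcal A|\ln(n/\epsilon)+\ln(1/\delta)}{\epsilon^2}\right)e^{nC+\sigma\sqrt{6n/\epsilon}}.$$

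*Proof.* Put $\alpha=\epsilon/6$. The set $\mathcal W_\gamma$ contains an $\ell_1$-net of radius $\alpha/n$ and size at most $(1+2n/\alpha)^{|\mathcal A|}$. Let $\mathcal N$ consist of the products of net points, and let $\nu=q^n$. Under $P\in\mathcal N$, the variable $\ln(P/\nu)$ has mean at most $nC$ and variance at most $n\sigma^2$. By Chebyshev's inequality, this is a cover with $\ln B=nC+\sigma\sqrt{n/\alpha}$. Proposition 1 gives the upper bound.

For the lower bound, draw $w_1,\dots,w_n$ independently from $\Lambda$, and set
$$P=\bigotimes_iw_i,\qquad M=e^{nC-2\sigma\sqrt n},\qquad E=\{x:P(x)\ge Mq^n(x)>0\}.$$
Chebyshev's inequality gives $P(E)\ge3/4$. Hence $f_E=1-2\cdot\mathbf 1_E$ has worst-case margin at most $-1/2$. Since $\mathbb EP(x)=q^n(x)$, each fixed $x$ belongs to $E$ with probability at most $1/M$.

Use noiseless simulators. On $f\equiv1$, a solver making $N$ runs visits $E$ with probability at most $N/M$. Until it does so, it behaves identically on $f_E$. Correctness on both inputs requires $N/M\ge1/2$. $\square$

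### Colluding Agents

The lower bound of Theorem 1 also holds under collusion, with the same hard instances. Our main theorem matches its exponent to first order.

**Theorem 2.** *For every $\pi$ with full support and every $\eta>0$, there are $\gamma_0,c_0>0$ such that, for colluding agents, all $0<\gamma\le\gamma_0$ and all $n$,*
$$N^+\le(\gamma\epsilon)^{-c_0}\,e^{(1+\eta)nC}\ln(1/\delta).$$

We first split a strategy into pieces whose means barely move under conditioning. We then show that two samples from a piece overlap no more than their mean predicts. This makes each piece close to independent play, and lets us identify it from a short list of samples.

**Notation.** Put $k=\gamma^2n$, the expected overlap of two independent coalitions. Let $\lambda>0$ be sufficiently small in terms of $\pi$, let $\xi=\lambda^{1/4}$, and let $0<\alpha\le1/3$. In Propositions 2–6 we assume
$$\ln(1/\gamma)\ge4/\lambda^2,\qquad\ln(n+1)+\ln(1/\alpha)\le\lambda k.\tag{3}$$
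In particular, $\gamma\le\lambda^2/4$ and $\lambda k\ge1$. Implicit constants depend only on $\pi$. Put $\tau=4/\pi_{\min}$.

Let $\mathcal I=[n]\times\mathcal A$. A *plan* is a set $Y\subseteq\mathcal I$ with at most one pair per agent, and $S(Y)$ is its set of agents. We identify sets with their indicator vectors and use Euclidean norms. The $i$th *row* of $z\in\mathbb R^{\mathcal I}$ is $z_i=(z_{ia})_a$.

Write $e_a$ for the point mass at $a$. If $z\ge0$ has row sums at most one, define
$$P_z=\bigotimes_iP_{z,i},\qquad P_{z,i}=\pi+\sum_az_{ia}(e_a-\pi).$$
Thus $P_Y$ is the distribution of play under the plan $Y$. For a distribution $\mu$ on plans, let $P_\mu=\mathbb E_\mu P_Y$.

Let $\beta$ be the distribution of the coalition, and let $\beta_J$ be $\beta$ conditioned on containing $J$. A colluding strategy is a distribution on plans under which $S(Y)\sim\beta$.

The first estimate follows from a weak form of an entropy inequality of Hoeffding (1963).

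**Proposition 2.** *Let $S$ be a random set containing a fixed set $J$, and let $s_i=\Pr(i\in S)$. Then*
$$\sum_{i\notin J}(s_i-\gamma)^2\le\lambda^2\,\mathrm{KL}(S\|\beta_J).$$

*Proof.* Since $\beta_J$ is a product measure, the divergence is at least $\sum_{i\notin J}d(s_i\|\gamma)$, where $d$ is binary relative entropy. For $s\le\sqrt\gamma$, Taylor's theorem gives $d(s\|\gamma)\ge(s-\gamma)^2/(2\sqrt\gamma)$. For $s>\sqrt\gamma$,
$$d(s\|\gamma)\ge s\ln(s/\gamma)-s\ge s\bigl(\tfrac12\ln(1/\gamma)-1\bigr).$$
By (3), both bounds are at least $(s-\gamma)^2/\lambda^2$. $\square$

Put $D=6k/\lambda$. A *piece* is a distribution $\mu$ on plans of size at most $2\gamma n$ that, with $m=\mathbb E_\mu Y$, satisfies:

- **(P1)** $\mu\{S(Y)=S\}\le e^D\beta(S)$ for every $S$;
- **(P2)** $\langle Y,m\rangle\ge\|m\|^2-\lambda/2$ on the support of $\mu$;
- **(P3)** $\|\mathbb E_\mu[Y\mid F]-m\|^2\le\lambda\bigl(1+\ln(1/\mu(F))\bigr)$ whenever $\mu(F)>0$.

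We extract pieces greedily, in the spirit of the density-restoring partitions of Göös, Pitassi, and Watson (2017).

**Proposition 3.** *Every colluding strategy is a finite nonnegative combination of pieces, plus a nonnegative remainder of mass at most $2\alpha$.*

*Proof.* Discard the plans larger than $2\gamma n$. Their mass is at most $e^{-\gamma n/3}\le\alpha$.

For a nonzero measure $\kappa$, write $|\kappa|$ for its mass and $m(\kappa)$ for its normalized mean. While the remaining measure $\bar\kappa$ has mass at least $\alpha$, remove a nonzero measure $\kappa\le\bar\kappa$ maximizing
$$\Phi(\kappa)=\|m(\kappa)\|^2+\lambda\ln|\kappa|.$$
A maximizer exists because $\Phi\to-\infty$ as $|\kappa|\to0$. It exhausts some atom of $\bar\kappa$, since otherwise it could be scaled up. Hence the process ends. We check that $\mu=\kappa/|\kappa|$, with mean $m$, is a piece.

Removing mass from a plan $Y$ changes $\Phi$ at rate $(2\langle m,m-Y\rangle-\lambda)/|\kappa|$. This rate cannot be positive, which gives (P2).

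Comparing $\kappa$ with its restriction to $F$ gives
$$\|\mathbb E_\mu[Y\mid F]\|^2\le\|m\|^2+\lambda\ln(1/\mu(F)).$$
Expanding $\|\mathbb E_\mu[Y\mid F]-m\|^2$ and using (P2) gives (P3).

Finally, write $|\kappa|=e^{-D'}$, so that (P1) holds with $D'$ in place of $D$. The row sums of $m$ are the membership probabilities, so Proposition 2 gives $\|m\|\le\sqrt k+\lambda\sqrt{D'}$. Since $\Phi(\kappa)\ge\Phi(\bar\kappa)\ge\lambda\ln\alpha$,
$$\lambda D'\le\|m\|^2+\lambda\ln(1/\alpha)\le3k+2\lambda^2D'.$$
For $\lambda\le1/4$, this gives $D'\le D$. $\square$

For a piece, let $s_i$ be the row sums of $m$, and let $\rho(T)=\mu\{Y\supseteq T\}$. By (P1) and Proposition 2,
$$\sum_i(s_i-\gamma)^2\le6\lambda k,\qquad\|m\|^2=O(k),\qquad\rho(T)\le e^D\gamma^{|T|}.\tag{4}$$

The next proposition is the central step. It turns (P3), which concerns only means, into a bound on correlations of every order.

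**Proposition 4.** *Let $Y,Y'$ be independent samples from a piece. For $0\le t\le e\tau+1$,*
$$\ln\mathbb E(1+t)^{|Y\cap Y'|}\le t\|m\|^2+O(\xi k).$$

*Proof.* The expectation equals $Z(t)=\sum_Tt^{|T|}\rho(T)^2\ge1$. Fix $t>0$. In the rest of this proof, expectations refer to the tilted distribution
$$\Pr(T,Y,Y')=\frac{t^{|T|}\mu(Y)\mu(Y')\mathbf 1[T\subseteq Y\cap Y']}{Z(t)}.$$
Given $T$, the plans $Y,Y'$ are independent, each distributed as $\mu$ conditioned on containing $T$. Let $T'$ be a conditionally independent copy of $T$ given $Y$, and put $S=S(Y)$.

Let $m_T=\mathbb E[Y\setminus T\mid T]$. Its entry at $\omega\notin T$ is $\rho(T\cup\{\omega\})/\rho(T)$. Differentiating the two expressions for $Z$ gives
$$(\ln Z)'(t)=\mathbb E\|m_T\|^2=\frac{\mathbb E|T|}{t}=\frac{\mathbb E|Y\cap Y'|}{1+t}.\tag{5}$$
Since $Z(0)=1$, it suffices to prove $\mathbb E\|m_T\|^2\le\|m\|^2+O(\xi k)$, uniformly in $t$.

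*Step 1: $T$ and $T'$ reveal little about the other members.* Let $U=(T,T')$ and $J=S(T)\cup S(T')$. Put $s_i^U=\Pr(i\in S\mid U)$. We claim that
$$\mathbb E\sum_{i\notin J}(s_i^U-\gamma)^2=O(\lambda k).\tag{6}$$

Given $Y$, each $T'\subseteq Y$ has probability $t^{|T'|}\rho(T')/Z_Y$, where $Z_Y=\sum_{T''\subseteq Y}t^{|T''|}\rho(T'')\ge1$. By (P1) and (4),
$$\Pr(S,T,T')\le e^{3D}\beta(S)(t\gamma)^{|T|+|T'|}\mathbf 1[J\subseteq S].$$
Summed over all sets $S$ and plans $T,T'$, the right side has mass
$$e^{3D}\,\mathbb E_\beta(1+|\mathcal A|t\gamma)^{2|S|}=e^{O(k/\lambda)}.$$
After normalization, its conditional distribution of $S$ given $U$ is $\beta_J$. The chain rule for relative entropy therefore bounds the expected divergence of the true conditional distribution from $\beta_J$ by $O(k/\lambda)$. Proposition 2 gives (6).

The same argument without $T'$ proves (6) for $U=T$ and $J=S(T)$. The row sums of $m_T$ are $s_i^T$ outside $S(T)$ and zero inside. Together with (5) and Cauchy–Schwarz, this yields
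$$\mathbb E\|m_T\|^2,\ \mathbb E|T|,\ \mathbb E|Y\cap Y'|=O(k),\qquad\mathbb E|Y|=O(\gamma n).\tag{7}$$

Taking minima coordinatewise, define
$$v_T=\min(m_T,\gamma)-\min(m,\gamma),\qquad r_T=m_T-m-v_T,\qquad u_Y=\mathbb E[v_T\mid Y].$$
The entries of $v_T$ and $u_Y$ lie in $[-\gamma,\gamma]$. Each entry of $m$ or $m_T$ is at most its row sum, so (4) and (6) give $\mathbb E\|r_T\|^2=O(\lambda k)$.

*Step 2: $u_Y$ is small.* Fix $Y$, and let $F_l=\{Y':|Y\cap Y'|=l\}$. The conditional distribution of $Y'$ is a mixture of the distributions $\mu(\cdot\mid F_l)$, with weights $p_l\le(1+t)^l\mu(F_l)$. By convexity and (P3),
$$\begin{aligned}\|\mathbb E[Y'\mid Y]-m\|^2&\le\lambda\sum_lp_l\bigl(1+\ln(1/p_l)+tl\bigr)\\&\le\lambda\bigl(1+\ln(n+1)+t\,\mathbb E[|Y\cap Y'|\mid Y]\bigr).\end{aligned}$$
The expectation of this bound is $O(\lambda k)$.

On coordinates outside $Y$, conditional independence gives $\mathbb E[m_T\mid Y]=\mathbb E[Y'\mid Y]$. On those coordinates, therefore, $u_Y=\mathbb E[Y'\mid Y]-m-\mathbb E[r_T\mid Y]$. The coordinates inside $Y$ contribute at most $\gamma^2\mathbb E|Y|=O(\gamma k)$ to the expected squared norm. Hence
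$$\mathbb E\|u_Y\|^2=O(\lambda k).\tag{8}$$

*Step 3: $u_Y$ does not concentrate on the coalition.* Let $b_i=\langle v_{T,i},v_{T',i}\rangle$. This is a function of $U=(T,T')$, with $|b_i|\le|\mathcal A|\gamma^2$ and $\mathbb E[b_i\mid Y]=\|u_{Y,i}\|^2$. By (6)–(8),
$$\begin{aligned}\mathbb E\sum_{i\in S}\|u_{Y,i}\|^2&=\mathbb E\sum_is_i^Ub_i\\&\le\gamma\,\mathbb E\|u_Y\|^2+|\mathcal A|\gamma^2\,\mathbb E\sum_i|s_i^U-\gamma|\\&=O(\gamma\lambda k)+O(\gamma^2)\bigl(k+\sqrt{n\lambda k}\bigr)=O(\gamma\sqrt\lambda\,k).\end{aligned}$$
Cauchy–Schwarz and $\mathbb E|Y|=O(\gamma n)$ now give
$$\mathbb E\langle Y,v_T\rangle=\mathbb E\langle Y,u_Y\rangle\le O(\xi k).$$

*Step 4: conclusion.* Since $\mathbb E[Y\mid T]=m_T+T$,
$$\mathbb E\langle m_T,v_T\rangle\le\mathbb E\langle Y,v_T\rangle+\gamma\,\mathbb E|T|\le O(\xi k).$$
By Cauchy–Schwarz, both $\mathbb E\langle m,v_T\rangle=\mathbb E\langle m,u_Y\rangle$ and $\mathbb E\langle m_T+m,r_T\rangle$ are $O(\sqrt\lambda\,k)$. Thus
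$$\mathbb E\|m_T\|^2-\|m\|^2=\mathbb E\langle m_T+m,v_T+r_T\rangle\le O(\xi k).\qquad\square$$

We now pass from plans to distributions of play. Given a piece, obtain $c$ by rounding each entry of $m$ down to a multiple of $1/|\mathcal I|$, so that $\|m-c\|_1\le1$. Obtain $z$ from $c$ by scaling each row whose sum exceeds $\gamma$ down to sum $\gamma$. By (4), $\|c-z\|^2\le6\lambda k$.

Put $G=P_z$. Each factor $G_i$ belongs to (1), so $G$ describes independent trembling agents. For $T\subseteq\mathcal I$ and a signed measure $\psi$ on profiles, define
$$H_\mu(T)=\mathbb E_\mu\prod_{\omega\in T}(Y_\omega-c_\omega),\qquad\|\psi\|_G^2=\sum_x\frac{\psi(x)^2}{G(x)}.$$
Note that $\|\psi\|_1\le\|\psi\|_G$.

**Proposition 5.** *Every piece satisfies*
$$\sum_T(e\tau)^{|T|}H_\mu(T)^2\le e^{O(\xi k)}\qquad\text{and}\qquad\|P_\mu\|_G^2\le e^{O(\xi k)}.\tag{9}$$
*Two pieces with the same rounded mean $c$ satisfy*
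$$\|P_\mu-P_{\mu'}\|_1^2\le e^{6\tau\lambda k}\sum_T\tau^{|T|}\bigl(H_\mu(T)-H_{\mu'}(T)\bigr)^2.\tag{10}$$

*Proof.* Put $t=e\tau$, and define $t'$ by $1+t'=(1+t)e^{2t\xi}$. For small $\lambda$, we have $t\xi\le1$ and $t'=t+O(\xi)\le t+1$. The first sum in (9) equals
$$\mathbb E\prod_{\omega\in\mathcal I}\bigl(1+t(Y_\omega-c_\omega)(Y'_\omega-c_\omega)\bigr),$$
where $Y,Y'$ are independent samples from $\mu$.

If $c_\omega\le\xi$, checking the four values of $(Y_\omega,Y'_\omega)$ shows that the factor at $\omega$ lies between zero and
$$(1+t')^{Y_\omega Y'_\omega}\exp\bigl(-tc_\omega(Y_\omega+Y'_\omega)+tc_\omega^2\bigr).$$
At any other coordinate, its absolute value obeys this bound up to a constant factor. By (4), there are $O(\lambda k/\xi^2)=O(\xi^2k)$ such coordinates.

By (P2), $\langle Y,c\rangle\ge\|m\|^2-2$, and likewise for $Y'$. Also $\|c\|\le\|m\|$. The sum is therefore at most
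$$e^{O(\xi^2k)-t\|m\|^2}\,\mathbb E(1+t')^{|Y\cap Y'|},$$
which is $e^{O(\xi k)}$ by Proposition 4.

For the other claims, define a linear map on $(h_0,h)\in\mathbb R\times\mathbb R^{\mathcal A}$ by
$$\begin{aligned}L_i(h_0,h)&=h_0P_{c,i}+\sum_ah_a(e_a-\pi)\\&=h_0G_i+\sum_a\bigl(h_0(c_{ia}-z_{ia})+h_a\bigr)(e_a-\pi).\end{aligned}$$
The last sum has total mass zero, so it is orthogonal to $G_i$ for the norm $\|\cdot\|_{G_i}$. Since $G_i\ge\pi/2$, every $g\in\mathbb R^{\mathcal A}$ satisfies $\|\sum_ag_a(e_a-\pi)\|_{G_i}^2\le(\tau/2)\|g\|^2$. Hence
$$\|L_i(h_0,h)\|_{G_i}^2\le\bigl(1+\tau\|c_i-z_i\|^2\bigr)\bigl(h_0^2+\tau\|h\|^2\bigr).$$

Operator norms between Hilbert spaces multiply under tensor products. Thus $L=\bigotimes_iL_i$, acting on arrays $H$ indexed by plans, satisfies
$$\|LH\|_G^2\le e^{6\tau\lambda k}\sum_T\tau^{|T|}H(T)^2.$$
Finally, $P_{Y,i}=L_i(1,Y_i-c_i)$, so $P_\mu=LH_\mu$, with $H_\mu$ restricted to plans. Taking $H=H_\mu$ proves the second bound in (9). Taking $H=H_\mu-H_{\mu'}$ proves (10). $\square$

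It remains to count the pieces. We identify each by a sample, as in the exhaustive sampling method of Arora, Karger, and Karpinski (1999).

**Proposition 6.** *There is a set $\mathcal N$ of distributions of play induced by pieces, with $\ln|\mathcal N|\le e^{O(\xi^{1/4}k)}$, such that $P_\mu$ is within $\ell_1$-distance $\alpha$ of $\mathcal N$ for every piece $\mu$.*

*Proof.* Put $j=\lceil\sqrt\xi\,k\rceil$. By (9), for small $\lambda$,
$$\sum_{|T|>j}\tau^{|T|}H_\mu(T)^2\le e^{-j+O(\xi k)}\le e^{-j/2}.\tag{11}$$
To handle the lower orders, define
$$\Psi(Y)=\Bigl(\tau^{|T|/2}\prod_{\omega\in T}(Y_\omega-c_\omega)\Bigr)_{|T|\le j},\qquad\Psi_\mu=\mathbb E_\mu\Psi(Y).$$

Fix any plan $Y$ of size at most $2\gamma n$. Draw $Y'\sim\mu$, and put $\Gamma=\langle Y+c,Y'+c\rangle$. Then
$$|\langle\Psi(Y),\Psi(Y')\rangle|\le\sum_{l\le j}\frac{(\tau\Gamma)^l}{l!}\le\lambda^{-2j}e^{\lambda^2\tau\Gamma}.$$
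The row sums $g_i$ of $Y+c$ lie in $[0,2]$ and total at most $4\gamma n$. By (P1) and $e^g-1\le4g$ on $[0,2]$,
$$\mathbb Ee^{\langle Y+c,Y'\rangle}\le e^D\prod_i(1+4\gamma g_i)\le e^{D+16k}.$$
Since $c\le m$, Jensen's inequality also gives $\langle Y+c,c\rangle\le D+16k$. Hence $\mathbb Ee^\Gamma\le e^{O(k/\lambda)}$. As $2\lambda^2\tau\le1$, another application of Jensen's inequality yields
$$\mathbb E\langle\Psi(Y),\Psi(Y')\rangle^2\le A,\qquad A=\lambda^{-4j}e^{O(\lambda k)}.$$

Draw $O(n)$ groups of $\lceil4Ae^j\rceil$ independent plans from $\mu$. By Chebyshev's inequality, each group's average estimates $\langle\Psi(Y),\Psi_\mu\rangle$ within $e^{-j/2}$ with probability at least $3/4$. There are at most $(|\mathcal A|+1)^n$ plans $Y$. By Hoeffding's inequality and a union bound, some list of samples makes the median of the group averages this accurate for every $Y$ of size at most $2\gamma n$.

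Call $c$, together with one such list, the *fingerprint* of $\mu$. The medians depend only on the fingerprint and $Y$. Thus two pieces with the same fingerprint satisfy
$$|\langle\Psi(Y),\Psi_\mu-\Psi_{\mu'}\rangle|\le2e^{-j/2}$$
for all these $Y$. Averaging under $\mu$ and under $\mu'$, and subtracting, gives $\|\Psi_\mu-\Psi_{\mu'}\|^2\le4e^{-j/2}$. By (10), (11) and (3),
$$\|P_\mu-P_{\mu'}\|_1^2\le8e^{6\tau\lambda k-j/2}\le\alpha^2.$$

Let $\mathcal N$ contain one $P_\mu$ for each fingerprint that occurs. Then
$$\ln|\mathcal N|\le|\mathcal I|\ln(|\mathcal I|+1)+O(n^2Ae^j)\le e^{O(j\ln(1/\lambda))}\le e^{O(\xi^{1/4}k)}.\qquad\square$$

Propositions 3, 5 and 6 together form the structure theorem. Up to a small error, all colluding play is a mixture from one list of $\exp(e^{o(k)})$ distributions, where $o(k)/k\to0$ as $\lambda\to0$. Each member has $\chi^2$-divergence at most $e^{o(k)}$ from some independent play.

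*Proof of Theorem 2.* Put $\alpha=\epsilon/30$ and first assume (3). Dropping the remainder in Proposition 3 and renormalizing changes a distribution by at most $4\alpha$ in $\ell_1$. By Proposition 6, every $P\in\mathcal P_\gamma$ is therefore within $5\alpha$ of the convex hull of $\mathcal N$.

Fix $P_\mu\in\mathcal N$ with its product distribution $G$, and put $\Delta=\xi^{1/4}k$. By Markov's inequality and (9),
$$P_\mu\{P_\mu>e^\Delta G\}\le e^{-\Delta}\|P_\mu\|_G^2\le e^{-\Delta/2}.$$

Both $G_i$ and $q$ belong to the convex set (1), so $|\ln(G_i/q)|=O(\gamma)$. Under $G$, the sum of these independent terms has mean at most $nC$. For $E=\{G>e^{nC+\Delta}q^n\}$, Hoeffding's inequality gives $G(E)\le e^{-\Omega(\sqrt\xi\,k)}$. Hence
$$P_\mu(E)\le\|P_\mu\|_G\sqrt{G(E)}\le e^{-\Omega(\sqrt\xi\,k)}.$$

By (3), the two exceptional probabilities under $P_\mu$ total at most $\alpha$. Thus $(\mathcal N,q^n)$ is a $(5\alpha,e^{nC+2\Delta})$-cover, and Proposition 1 gives
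$$N^+\le\exp\bigl(nC+O(\lambda^{1/16}k)\bigr)\ln(1/\delta).$$
By (2), $k\le2nC$. Choose $\lambda$ so that the exponent is at most $(1+\eta)nC$, and set $\gamma_0=e^{-4/\lambda^2}$.

For this $\lambda$, the second condition in (3) holds for all $n\ge n_0$, where $n_0=O_\lambda(\gamma^{-2}\ln(1/(\gamma\epsilon)))$. If $n<n_0$, add dummy agents that $f$ ignores, and afterwards average the surrogate over their rational play. By (2), the cost is at most $e^{(1+\eta)n_0C}\ln(1/\delta)\le(\gamma\epsilon)^{-c_0}\ln(1/\delta)$. $\square$

**Corollary 1.** *Fix $\pi$ with full support, $\epsilon$ and $\delta$, and let $\gamma$ depend on $n$. For both trembling and colluding agents, each of $N^-$ and $N^+$ is polynomially bounded in $n$ if and only if $\gamma n=O(\sqrt{n\ln n})$.*

*Proof.* For sufficiency, apply Theorem 2 and (2) at level $\max\{\gamma,n^{-1/2}\}$. For necessity, use the hard instances of Theorem 1 at level $\gamma'=\min\{\gamma,1/2\}$. They remain hard at level $\gamma$. At level $\gamma'$ we have $C\ge\gamma'^2/2$ and $\sigma=O(\gamma')$, so a polynomial bound forces $\gamma'^2n=O(\ln n)$. $\square$

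### The Extra Cost of Collusion

The factor $1+\eta$ in Theorem 2 cannot be replaced by one. A coalition can use its capacity to tell the mechanism who some of its members are, and the actions of those members must then be searched as well.

Let $h$ be the binary entropy function, and put
$$\varphi=(2/\gamma)\,h(\gamma/2)-\ln4=\ln(1/\gamma)+O(1).$$

**Theorem 3.** *For colluding agents and fixed $\gamma\in(0,1)$,*
$$\liminf_{n\to\infty}\frac{\ln N^-}{n}\ge C\cdot\frac{\varphi+\ln|\mathcal A|}{\varphi+2C/\gamma}.$$
*As $\gamma\to0$, the right side equals $C\left(1+\frac{\ln|\mathcal A|+o(1)}{\ln(1/\gamma)}\right)$.*

We use the following form of the distinct elements lower bound of Raskhodnikova et al. (2009). Suppose $b(M)\to\infty$ and $b(M)=M^{o(1)}$. Consider an adaptive algorithm that, with success probability at least $2/3$, distinguishes lists of length $M$ with at least $M/11$ distinct entries from lists with at most $M/b(M)$. It must read $M^{1-o(1)}$ entries.

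*Proof.* Fix $0<y<C/(\varphi+2C/\gamma)$, and put
$$j=\lfloor yn\rfloor,\qquad\ell=\lceil2j/\gamma\rceil,\qquad M=\lceil e^{j\varphi+n^{3/4}}\rceil.$$
Call the first $\ell$ agents the *pool*. By the choice of $y$, the rate $(\ln M)/(n-\ell)$ tends to a limit below $C$. Shannon's coding theorem gives a code with $M$ messages, length $n-\ell$ and maximal error $o(1)$ for the channel $a\mapsto(1-\gamma)\pi+\gamma e_a$. The coalition sends a message by having its members outside the pool play the corresponding codeword symbols.

Given a list of length $M$, assign an independent uniform $j$-subset of the pool to each distinct value. Let $J_u$ be the subset assigned to entry $u$. For every $u$, also draw an independent uniform pattern $b_u\in\mathcal A^{J_u}$. To define $f(x)$, decode a message $u$ from the actions outside the pool. Set $f(x)=-1$ if $x$ agrees with $b_u$ on $J_u$, and $f(x)=1$ otherwise.

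With probability $1-o(1)$, the number $s$ of members in the pool is within $n^{2/3}$ of $2j$. For such a coalition $S$, a uniform $j$-subset of the pool lies in $S$ with probability
$$p=\binom sj\Big/\binom\ell j=e^{-j\varphi+O(n^{2/3})}.$$

Suppose the list has at least $M/11$ distinct entries. Since $pM\to\infty$, some $J_u$ lies in $S$ with probability $1-o(1)$. The coalition sends such a $u$, chosen from its membership in the pool alone, and plays $b_u$. Hence $V_f(\gamma)\le-1/2$ with probability $1-o(1)$ over $f$.

Suppose instead that the list has at most $Me^{-2n^{3/4}}$ distinct entries. Fix an integer $d$ with $(\max_a\pi(a))^d\le1/8$. A uniform $j$-subset has fewer than $d$ nonmembers with probability
$$\sum_{i<d}\binom s{j-i}\binom{\ell-s}i\Big/\binom\ell j\le n^{O(1)}p.$$
By a union bound, with probability $1-o(1)$ every $J_u$ contains at least $d$ rational agents. Their actions are independent of the decoded message, so under any plan they match its pattern with probability at most $1/8$. By Markov's inequality, $V_f(\gamma)\ge1/2$ with probability $1-o(1)$ over $f$.

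A solver for the weak task therefore distinguishes the two kinds of lists. We simulate its $N$ runs while reading few entries. Put $K=|\mathcal A|^j$, and draw independent uniform numbers $r_u\in\{1,\dots,K\}$. Declare $b_u$ to be the $r_u$th distinct pattern tried on $J_u$ in runs that decode to $u$. This produces the same distribution of answers as a uniform $b_u$ drawn in advance.

The first $r_u-1$ runs with message $u$ all return $1$, so entry $u$ need only be read at the $r_u$th such run. Each of the first $K/2$ runs with a given message triggers a read with conditional probability at most $2/K$. At most $2N/K$ messages receive more runs than that. The expected number of reads is thus at most $4N/K$.

Abort if the number of reads would exceed $80N/K$. The total error is at most $1/4+1/20+o(1)<1/3$, so $80N/K\ge M^{1-o(1)}$. Therefore
$$\liminf_{n\to\infty}n^{-1}\ln N^-\ge y(\varphi+\ln|\mathcal A|).$$
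Let $y$ increase to its upper limit. The expansion as $\gamma\to0$ follows from (2). $\square$

## Example: Peer Prediction Mechanisms

We illustrate the bounds analytically with binary reports, where a rational agent reports $1$ with probability $p\in(0,1)$.

The bad-mouthing agents studied by Hu, Zhang, and Li always report $0$, so the reports are identically distributed at every level. Let $\nu$ be the mixture of i.i.d. Bernoulli distributions under the $\mathrm{Beta}(1/2,1/2)$ prior. Every i.i.d. Bernoulli distribution is pointwise at most $2\sqrt n\,\nu$ (Willems, Shtarkov, and Tjalkens 1995). With a grid of $O(n/\epsilon)$ levels, Algorithm 1 recovers the whole margin curve in $O(\sqrt n\,\epsilon^{-2}\ln(n/(\epsilon\delta)))$ runs, however many roots it has.

Conversely, there are $\Omega(\gamma p\sqrt n)$ levels whose report counts fall, with probability at least $3/4$, in disjoint windows of radius $\sqrt n$. Taking a random window as the set $E$ in the proof of Theorem 1 shows that this many runs are necessary.

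For unrestricted deviations, a second-order expansion of relative entropy gives $C=(1+o(1))\gamma^2/(8p(1-p))$ as $\gamma\to0$. Table 1 compares the resulting costs.

**Table 1:** Simulation cost as $n\to\infty$, at fixed accuracy and fixed small $\gamma$.

| Behavior of irrational agents | Number of runs |
|---|---|
| All report $0$ | $\sqrt n$, up to a logarithmic factor |
| Worst independent deviations | $\exp(nC+O(\sqrt n))$ |
| Worst collusion | $\exp((1+\eta_\gamma)nC)$, with $\Omega(1/\ln(1/\gamma))\le\eta_\gamma\le o(1)$ as $\gamma\to0$ |

For $p=0.2$, the exponent in the last two rows is about $0.78\gamma^2n$ as $\gamma\to0$. Enumerating the joint reports of a sampled coalition has exponent about $0.69\gamma n$.

In peer prediction, signals are usually independent only given a hidden state. The upper bounds extend to finitely many states, even if the coalition knows the state. Take the union of the covers and average their sampling distributions, which multiplies $B$ by at most the number of states.

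## Conclusions

The cost of evaluating a black-box mechanism against its worst deviation is governed by how much information the deviating agents can convey through their actions. Capacity is the exact exponent for independent agents. For colluding agents it is the exponent to first order in small $\gamma$, with a strictly positive correction.

Our bounds count simulation runs, and computing with the surrogate can take much longer. Theorem 2 is also asymptotic: its proof needs very small $\gamma$ to make $\eta$ small. We have not determined the exact exponent for collusion at a fixed $\gamma$, or the cost when the coalition observes some rational agents' actions.

## References

Arora, S.; Karger, D.; and Karpinski, M. 1999. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences* 58(1).

Austin, T. 2020. Multi-variate correlation and mixtures of product measures. *Kybernetika* 56(3).

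Balcan, M.-F.; Sandholm, T.; and Vitercik, E. 2019. Estimating approximate incentive compatibility. In *Proceedings of EC*.

Blanc, G.; Lange, J.; Malik, A.; and Tan, L.-Y. 2022. On the power of adaptivity in statistical adversaries. In *Proceedings of COLT*.

Blanc, G., and Valiant, G. 2024. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.

Chatterjee, S., and Diaconis, P. 2018. The sample size required in importance sampling. *Annals of Applied Probability* 28(2).

Eldan, R. 2020. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* 176.

Gallager, R. G. 1968. *Information Theory and Reliable Communication*. Wiley.

Gel'fand, S. I., and Pinsker, M. S. 1980. Coding for channel with random parameters. *Problems of Control and Information Theory* 9(1).

Göös, M.; Pitassi, T.; and Watson, T. 2017. Query-to-communication lifting for BPP. In *Proceedings of FOCS*.

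Han, T. S., and Verdú, S. 1993. Approximation theory of output statistics. *IEEE Transactions on Information Theory* 39(3).

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301).

Hu, Z.; Zhang, J.; and Li, Z. 2019. General robustness evaluation of incentive mechanism against bounded rationality using continuum-armed bandits. In *Proceedings of AAAI*.

Jurca, R., and Faltings, B. 2007. Robust incentive-compatible feedback payments. In *Agent-Mediated Electronic Commerce*. Springer.

Kemperman, J. H. B. 1974. On the Shannon capacity of an arbitrary channel. *Indagationes Mathematicae*.

Milionis, J., and Pires, W. 2026. On testing the incentive compatibility of single-parameter allocation mechanisms. arXiv:2609.17406.

Raskhodnikova, S.; Ron, D.; Shpilka, A.; and Smith, A. 2009. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing* 39(3).

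Renner, R. 2007. Symmetry of large physical systems implies independence of subsystems. *Nature Physics* 3.

Shannon, C. E. 1957. Certain results in coding theory for noisy channels. *Information and Control* 1(1).

Shnayder, V.; Frongillo, R. M.; and Parkes, D. C. 2016. Measuring performance of peer prediction mechanisms using replicator dynamics. In *Proceedings of IJCAI*.

Steinberg, Y., and Merhav, N. 2001. Identification in the presence of side information with application to watermarking. *IEEE Transactions on Information Theory* 47(4).

Willems, F. M. J.; Shtarkov, Y. M.; and Tjalkens, T. J. 1995. The context-tree weighting method: Basic properties. *IEEE Transactions on Information Theory* 41(3).
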